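# Reward-Mixing MDPs with Low-Dimensional Latent Contexts are Learnable

Claude

*Autonomous unpublished manuscript*

## Abstract

In a reward-mixing Markov decision process (RMMDP), a hidden context is drawn before each episode and fixes the reward distributions for its $H$ steps. Kwon, Efroni, Caramanis and Mannor showed that with $M$ contexts, $S$ states, $A$ actions and $Z$ reward values, an $\epsilon$-optimal policy can be learned from $\tilde O(\epsilon^{-2}(SA\cdot\mathrm{poly}(H,Z))^{\min(2M-1,H)})$ episodes. We remove the number of contexts from this guarantee. If the reward models lie in an unknown affine space of dimension $r$, then $\tilde O(\epsilon^{-2}(SA)^{r+9}Z^4H^{O(r^2)})$ episodes suffice, and so do $\tilde O(\epsilon^{-2}(SAHZ)^{O(r)})$. The contexts may form a continuum, and no separation, reachability or identifiability is assumed. Since $r\le M-1$, the first bound also roughly halves the exponent of $SA$ in the original setting. We prove lower bounds of order $(SA)^r/\epsilon^2$ and $H^{(r-1)/2}/\epsilon^2$ for fixed $r$, so our exponent of $SA$ is optimal in terms of $r$ up to an additive constant.

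## 1 Introduction

Learning under partial observability takes exponentially many episodes in general, so it is natural to ask which kinds of hidden structure are tractable. A basic example is a hidden variable that stays fixed during an episode, such as the preferences of a user. When this *latent context* affects only the rewards, the model is a reward-mixing MDP [2].

Kwon, Efroni, Caramanis and Mannor [1, Theorem 4.4] proved that RMMDPs with $M$ contexts can be learned from

$$\tilde O\big(\epsilon^{-2}(SA)^d\,\mathrm{poly}(d,H,Z)^d\big)\ \text{ episodes},\qquad d=\min(2M-1,H).\tag{1}$$

Their proof uses the fact that reward moments of degree at most $2M-1$ determine all higher ones.

Many populations vary along a few directions without consisting of a few types. For example, reward probabilities may depend linearly on a short vector of continuous user traits. Low-degree moments then no longer determine the model, and the exponent in (1) becomes $H$. To our knowledge, no polynomial bound was known for this setting, even with a single trait. We show that the dimension of the contexts is enough to control the sample complexity.

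### 1.1 Our Contributions

Let $r$ be the affine dimension of the set of reward models. Throughout, $\tilde O$ hides at most $O(r)$ logarithmic factors.

1. For any number of contexts, $\tilde O(S^{r+9}A^{r+3}Z^4H^{O(r^2)}/\epsilon^2)$ episodes suffice (Theorem 4.3).
2. With $M$ contexts, $H^{O(r^2)}$ can be replaced by $(2^rH)^{O(M)}$ (Theorem 4.4). Taking $r=M-1$ needs no assumption beyond those of [1]. For fixed $M$, this lowers the exponent of $SA$ from $2M-1$ to $M+8$ and that of $Z$ to $4$, and keeps the form $H^{O(M)}$.
3. For any number of contexts, $\tilde O((SAHZ)^{O(r)}/\epsilon^2)$ episodes also suffice (Theorem 4.5).
4. The exponent of $SA$ must be at least $r$, and that of $H$ at least $(r-1)/2$ (Theorems 5.1 and 5.2).

Like (1), these are statistical guarantees with no claim of computational efficiency. For $M<10$ or very short horizons, (1) can be the smaller bound.

Our method begins by fitting features to the correlations between rewards at *different* steps. These features may be wrong, because the correlation of a step with itself is never observed. However, their errors on disjoint stretches of a trajectory are nearly orthogonal vectors in an essentially $r$-dimensional space. The features therefore cannot fail on $r+1$ stretches at once. A telescoping identity turns this into an estimator that restarts exploration only $r$ times per episode, and each restart costs one factor of $SA$.

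### 1.2 Related Work

**Reward-mixing and latent MDPs.** Two equally likely reward models were treated in [2]. Besides (1), the paper [1] gives a lower bound of $(SA)^{\Omega(\sqrt M)}/\epsilon^2$. When transitions also depend on the context, an exponent linear in $M$ is necessary [3] and sufficient [5]. We borrow from [5] the idea of joining exploration policies at checkpoints with random actions. That work uses up to $2M-1$ checkpoints.

**Solutions under identifiability.** Polynomial bounds are known for separated latent MDPs with long enough horizons [6] and for revealing POMDPs [7]. Our instances need not satisfy either condition.

**Latent bandits and experimental design.** For a single state and finitely many contexts, [4] estimates the reward subspace from second moments and then applies an optimal design. We follow the same two steps. A bandit can repeat an arm, which identifies the subspace, whereas in an MDP the subspace may be unidentifiable. Designs for approximately linear models are studied in [13].

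**Meta reinforcement learning.** Low-dimensional task distributions are exploited in [10] by estimating a density from the parameters of training tasks. Here each task is seen only through one trajectory.

**Learning mixtures of distributions.** Pairwise correlations are used to recover linear relations among coordinates in [9]. The elimination argument behind (1) comes from [8]. We use it only for Theorem 4.4.

## 2 Preliminaries

A *reward table* $\mu$ assigns to each state and action a distribution $\mu(s,a,\cdot)$ on a set $\mathcal Z\subset[-1,1]$ of size $Z$.

**Definition 2.1 (RMMDP).** An RMMDP consists of an initial distribution, a transition kernel $T$, and a distribution over contexts $\xi$, each with a reward table $\mu_\xi$. Each episode has a fresh, unobserved context $\xi$. At each of its $H$ steps, the reward and next state are drawn independently from $\mu_\xi(s,a,\cdot)$ and $T(\cdot\mid s,a)$.

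**Assumption 2.2 (Dimension).** The tables $\mu_\xi$ lie in an affine subspace of $\mathbb R^{SAZ}$ of dimension at most $r$, where $r\ge1$.

The learner knows $r$, but not the subspace, the dynamics or the context distribution. Policies may be randomized and history-dependent. A policy is $\epsilon$-optimal if its expected total reward is within $\epsilon$ of the best.

**Notation.** Assume $S,A,H,Z\ge2$ and $\epsilon,\eta\in(0,1)$. Put $k=r+1$ and $N=SAH$. We label each state by its time step, called its *layer*. By prepending a step with constant reward, we may assume that layer $1$ is a single state $s_1$. Layer $H+1$ is a single terminal state.

A *pair* is $x=(s,a)$, and a *letter* is $y=(x,z)$. There are at most $N$ pairs. A *model* $\theta$ is a distribution over reward tables, and $\theta^*$ is the true model.

The functions $\xi\mapsto\mu_\xi(y)$ span a space of dimension at most $k$. An $L^2$-orthonormal basis of this space gives vectors $\psi(y),\chi(\xi)\in\mathbb R^k$ such that, almost surely,

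$$\mu_\xi(y)=\langle\psi(y),\chi(\xi)\rangle,\qquad \mathbb E[\mu_\xi(y)\mu_\xi(y')]=\langle\psi(y),\psi(y')\rangle,\qquad \mathbb E\|\chi\|^2\le k.$$

The vector $\mathbf 1=\sum_z\psi(x,z)$ represents the constant function. It does not depend on $x$ and has norm one, so $\|\chi\|\ge1$.

## 3 Learning from Second Moments and Optimal Designs

### 3.1 Overview of Our Approach

> **Algorithm 1**
> 1. Estimate the transitions, and fit features $\phi$ to the observable second moments.
> 2. Use $\phi$ to design experiments on trajectory segments, and run $\mathrm{Explore}_r(s_1)$ repeatedly.
> 3. Find a model that matches the resulting estimates, and return its optimal policy.

The algorithm uses accuracies $\gamma,\alpha,\delta\in(0,1)$ and an integer $L$ with $2^{-L}\le\delta^2$. Their values are set in Appendix A.4. Put $\iota=3\log(2NZ/(\gamma\eta))$.

### 3.2 Pure Exploration of Transitions and Second Moments

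Our estimate $\hat T$ is substochastic. We write $\hat{\mathbb E}$ for expectation in the process that follows $\hat T$ and is killed with the missing probability. A statistic counts as zero if the process is killed before it is determined.

For states or pairs $u,v$, let $p(u\to v)$ be the largest probability of reaching $v$ from $u$ under $\hat T$. Then $p(u\to v')\ge p(u\to v)p(v\to v')$. Put $p(x,x')=p(s_1\to x)p(x\to x')$. A policy can simulate rewards internally, so these maxima do not depend on the reward table. The same holds for the maximal expectation of any function of states and actions.

Given features $\phi(y)\in\mathbb R^k$, define

$$\Delta(y,y')=\langle\psi(y),\psi(y')\rangle-\langle\phi(y),\phi(y')\rangle.$$

**Lemma 3.1.** From $O(NH^2S^2A\iota/\alpha^2+N^2\iota/\delta^2)$ episodes one can compute $\hat T$ and $\phi$ such that, with probability at least $1-\eta/2$:

(a) $0\le\hat T\le T$. For every policy and table, the weights $P,\hat P$ of complete trajectories under $T,\hat T$ satisfy $\|\sqrt P-\sqrt{\hat P}\|_2\le\alpha$.

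(b) $\sqrt{p(x,x')}\,|\Delta((x,z),(x',z'))|\le\delta$ whenever $x$ is in an earlier layer than $x'$.

We condition on this event from now on.

### 3.3 Design Experiments on Segments

Fix a set $I\subseteq[H]$ of times at which rewards are recorded. We take $I=[H]$ except in Theorem 4.4.

**Segments.** A *segment* $\omega$ is a piece of trajectory from a state $u$ to a state $v$, with its actions and recorded rewards. It may have no steps. Let $\hat T(\omega)$ be the product of its transition probabilities. We consider only segments with $\hat T(\omega)>0$. Define

$$m_\mu(\omega)=\hat T(\omega)\prod_{y\in\omega}\mu(y),\qquad \Phi(\omega)=\hat T(\omega)\prod_{y\in\omega}\langle\phi(y),\zeta\rangle,$$

with products over recorded letters. We regard $\Phi(\omega)$ as the coefficient vector of a homogeneous polynomial in $\zeta\in\mathbb R^k$. Its dimension is at most $R=\binom{|I|+r}{r}$.

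**Tests.** For a policy $\pi$ that uses only recorded rewards, let $\pi(\omega)$ be the product of its action probabilities. A *test* is a function $G$ on the segments from a given state to a given layer such that $|G|\le\pi$ for some such policy. Write

$$G[m]=\sum_\omega G(\omega)m(\omega),\qquad G[\theta]=\mathbb E_{\mu\sim\theta}\,G[m_\mu].$$

To *run* $G$, follow $\pi$ and output $G(\omega)/\pi(\omega)\in[-1,1]$. Every test is a convex combination of $\{0,\pm1\}$-valued tests, since every policy is a mixture of deterministic ones.

**Cells.** For $\omega$ from $u$ to $v$, let $\nu(\omega)=\min_{x\in\omega}p(u\to x)p(x\to v)$, with $\nu=1$ if there are no steps. Its *level* is the least $\ell\in[L]$ with $\nu(\omega)>2^{-\ell}$, or $L$ if there is none. Its *cell* $c(\omega)$ is the set of segments with the same $(u,v,\ell)$.

The next lemma is a block version of the Kiefer–Wolfowitz theorem [11].

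**Lemma 3.2 (Design).** Partition the segments from $u$ to layer $t$ into at most $n$ cells, and give them arbitrary features $\Phi(\omega)\in\mathbb R^R$. There are a finitely supported distribution $\rho_{u,t}$ over tests and numbers $\beta(\omega,g)$ with the following properties.

(a) The operator
$$\mathsf Pm(\omega)=\mathbb E_{g\sim\rho_{u,t}}\Big[\beta(\omega,g)\sum_{\omega'\in c(\omega)}g(\omega')m(\omega')\Big]$$
satisfies $\mathsf Pm=m$ on every cell where $m$ is a linear function of $\Phi$.

(b) For every policy $\pi$,
$$\mathbb E_{g\sim\rho_{u,t}}\sum_c\Big(\sum_{\omega\in c}\pi(\omega)|\beta(\omega,g)|\Big)^2\le nR^3.$$

For our cells $n\le SL$, and $n\le L$ when $t=H+1$.

**Exploration.** At a state $u$ in layer $t_0$, the procedure $\mathrm{Explore}_j(u)$ picks one of the following options uniformly, where $t_0\le t\le H$. If $j=0$, only the first is available.

- *Finish:* draw $g\sim\rho_{u,H+1}$ and run it.
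- *Stop$(t)$:* draw $g\sim\rho_{u,t+1}$ and run it. Call $\mathrm{Explore}_{j-1}$ at the state reached.
- *Step$(t)$:* draw $g\sim\rho_{u,t}$, run it, and take a uniform action. Call $\mathrm{Explore}_{j-1}$ at the state reached.

After a transition with $\hat T=0$, the agent acts arbitrarily and all statistics of that episode are set to zero.

### 3.4 Find a Test-Matching Model

For a family $\mathcal I$ of sets of times, let $d_{\mathcal I}(\theta,\theta')=\max|G[\theta]-G[\theta']|$. The maximum is over $I\in\mathcal I$ and tests on complete trajectories that record $I$. Thus $d=d_{\{[H]\}}$ is the largest $\ell_1$ distance between trajectory weights under $\hat T$, over all policies.

Let $M'=\binom{H+r}{r}+1$. If there are known to be at most $M$ contexts, we may instead take $M'=M$. We select a model by the minimum-distance method [14].

**Lemma 3.3.** Suppose that each $I\in\mathcal I$ has one exploration policy that provides, for every complete-trajectory test $G$ recording $I$, a statistic $X_G$ with

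$$\mathbb EX_G^2\le\Lambda,\qquad|\hat{\mathbb E}X_G-G[\theta^*]|\le\gamma/3,$$

where $\Lambda\ge1$. Let $\alpha=\gamma/(6\sqrt\Lambda)$. Then

$$O\big(|\mathcal I|\,\Lambda\gamma^{-2}M'NZ\log(M'HZ/(\gamma\eta))\big)$$

further episodes give a model $\hat\theta$ with $M'$ contexts such that $d_{\mathcal I}(\hat\theta,\theta^*)\le5\gamma$ with probability at least $1-\eta/2$.

We return an optimal policy for $(\hat T,\hat\theta)$. Lemma 3.1(a) gives $\|P-\hat P\|_1\le2\alpha$, so its suboptimality is at most

$$2H\big(2\alpha+d(\hat\theta,\theta^*)\big).\tag{2}$$

## 4 Main Theoretical Results

Fix a table $\mu$, and write $m=m_\mu$ and $D=m-\mathsf Pm$. If $\omega$ consists of $\omega^-$ followed by one step $\omega^+$, put

$$F(\omega)=\mathsf Pm(\omega^-)\,m(\omega^+)-\mathsf Pm(\omega)=D(\omega)-D(\omega^-)\,m(\omega^+).\tag{3}$$

On segments with no steps we have $D=0$, and we set $F=0$. Define $(f*f')(\omega)=\sum f(\omega_1)f'(\omega_2)$, summed over all splittings $\omega=\omega_1\omega_2$.

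The second form in (3) telescopes to $F*m=D$, so $m=\mathsf Pm+F*m$. Iterating gives

$$m=m^{(r)}+F^{*k}*m,\qquad\text{where } m^{(0)}=\mathsf Pm,\quad m^{(j)}=\mathsf Pm+F*m^{(j-1)}.\tag{4}$$

The first form in (3) shows that $m^{(j)}$ can be estimated.

**Lemma 4.1 (Estimation with $j$ Restarts).** For every test $G$ from $u$ to layer $H+1$, there is a statistic $X_G$ of one run of $\mathrm{Explore}_j(u)$ such that, under every table $\mu$,

$$\hat{\mathbb E}X_G=G[m_\mu^{(j)}],\qquad \mathbb EX_G^2\le\Lambda_j:=(SA)^j(9H^2LR^3)^{j+1}.$$

The central step is to show that $r$ restarts leave almost nothing out.

**Lemma 4.2 (Remainder Bound).** For every policy $\pi$, summing over complete trajectories $\tau$,

$$\mathbb E_\xi\sum_\tau\pi(\tau)\,\big|m_{\mu_\xi}(\tau)-m^{(r)}_{\mu_\xi}(\tau)\big|\le C_1\delta,$$

where $C_1=4k^6(32H)^k(SLR^3)^{k/2}H^2Z^2NS^2L$.

The bound is linear in $\delta$, which preserves the rate $\epsilon^{-2}$. Combining the lemmas gives our main result.

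**Theorem 4.3 (Sample Complexity in Dimension $r$).** Under Assumption 2.2, Algorithm 1 returns an $\epsilon$-optimal policy with probability at least $1-\eta$, using at most

$$\frac{S^{r+9}A^{r+3}Z^4}{\epsilon^2}\cdot H^{O(r^2)}\cdot\log^{O(r)}\frac{SAHZ}{\epsilon\eta}$$

episodes. The implied constants are absolute.

### 4.1 Improved Results for Finitely Many Contexts

With $M$ contexts, it is enough to record $2M-1$ rewards per episode. This makes $R$ independent of $H$.

**Theorem 4.4.** If the learner also knows that there are at most $M\ge2$ contexts, then one may take $r\le M-1$ and replace $H^{O(r^2)}$ in Theorem 4.3 by $(2^rH)^{O(M)}$.

### 4.2 An $(SAHZ)^{O(r)}$ Upper Bound

The factor $H^{O(r^2)}$ comes from using separate features on each segment. A single design on complete trajectories avoids it, at the price of larger exponents for $S$, $A$ and $Z$.

**Theorem 4.5.** Under Assumption 2.2, an $\epsilon$-optimal policy can be learned with probability at least $1-\eta$ from $\epsilon^{-2}(SAHZ)^{O(r)}\log^{O(1)}(SAHZ/(\epsilon\eta))$ episodes.

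## 5 Lower Bound

Let $r\ge2$ and $\epsilon\le1/8$. Suppose an algorithm uses $K$ episodes and returns an $\epsilon$-optimal policy with probability at least $3/4$ on every instance of dimension at most $r$ and of the stated size.

The first bound adapts the hidden action sequence of [1, Section 5], with a noisy parity as the context.

**Theorem 5.1.** If $S\ge6r$, $A\ge2$, $Z=2$ and $H\ge r(1+\lceil\log_AS\rceil)$, then $K\ge(SA/(6r))^r/(32\epsilon^2)$.

This instance has $2^r$ contexts, so it shows optimality in terms of $r$, not of $M$. The second bound shows that the exponent of the horizon must also grow with $r$.

**Theorem 5.2.** Let $S=2$, $A=r+1$, $Z=3$, and suppose $b=\big\lfloor\sqrt{\lfloor H/r\rfloor/(2\log(16r))}\big\rfloor\ge1$. Then $K\ge b^{r-1}/(2048\epsilon^2)$.

## 6 Conclusion

RMMDPs of fixed dimension can be learned from polynomially many episodes, however many contexts they have. The optimal exponent of $SA$ lies between $r$ and $r+9$. It remains open to close this additive gap, to obtain $(SA)^{r+O(1)}$ and $H^{O(r)}$ simultaneously, and to make the algorithm computationally efficient.

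## Appendix A: Proof of Main Theorem 4.3

### A.1 Two elementary tools

**Residuals.** Let $Y$ be a set of letters. Choose $B\subseteq Y$ whose features form a maximum-volume basis of $\operatorname{span}\phi(Y)$. This is a barycentric spanner [12]: by Cramer's rule, each $y\in Y$ satisfies $\phi(y)=\sum_{b\in B}\lambda_{yb}\phi(b)$ with $|\lambda_{yb}|\le1$. Define

$$e(y)=\psi(y)-\sum_{b\in B}\lambda_{yb}\psi(b).$$

Given $\xi$, choose $\zeta=\zeta(B,\xi)$ with $\langle\phi(b),\zeta\rangle=\mu_\xi(b)$ for all $b\in B$. Put $\mu'(y)=\langle\phi(y),\zeta\rangle$. Then

$$\mu_\xi(y)-\mu'(y)=\langle e(y),\chi(\xi)\rangle\qquad(y\in Y).\tag{5}$$

The combination defining $e(y)$ has at most $2k$ terms, and it vanishes when $\psi$ is replaced by $\phi$. Consequently, for a second set $Y'$ with residuals $e'$, and for $y\in Y$, $y'\in Y'$,

$$|\langle e(y),\psi(y')\rangle|\le2k\max_{Y\times Y'}|\Delta|,\qquad|\langle e(y),e'(y')\rangle|\le4k^2\max_{Y\times Y'}|\Delta|.\tag{6}$$

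**Products.** For a table $\mu$, define the table $\bar\mu=(\mu+2/(HZ))/(1+2/H)$. Take at most $H$ letters on which $|\mu-\mu'|\le\sigma/(HZ)$, where $\sigma\le1$. Expand $\prod\mu=\prod(\mu'+(\mu-\mu'))$. The terms with at least $j$ differences have total absolute value at most

$$\sigma^j\prod\Big(|\mu'|+\frac1{HZ}\Big)\le\sigma^j\prod\Big(\mu+\frac2{HZ}\Big)\le8\sigma^j\prod\bar\mu.\tag{7}$$

Likewise, $\prod\mu\le8\prod\bar\mu$.

### A.2 Proof of Lemma 4.1

We use induction on $j$. Let $|G|\le\pi$. For each prefix $\omega$, write $G(\omega\omega')=\pi(\omega)G_\omega(\omega')$, where $G_\omega$ is a test from the last state of $\omega$.

Let $n_{\rm opt}\le3H$ be the number of options. Let $o$ be the output of the test $g$ that was run, and let $c$ be the cell of the segment it produced. Let $X'$ denote the statistics of the recursive call. In option Step, let $\omega^+$ be the observed extra step. Define

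$$X_G=n_{\rm opt}\,o\cdot\begin{cases}\sum_{\omega\in c}G(\omega)\beta(\omega,g)&\text{Finish},\\[2pt] -\sum_{\omega\in c}\pi(\omega)\beta(\omega,g)X'_{G_\omega}&\text{Stop}(t),\\[2pt] A\sum_{\omega\in c}\pi(\omega\omega^+)\beta(\omega,g)X'_{G_{\omega\omega^+}}&\text{Step}(t).\end{cases}$$

This is well defined because all segments in $c$ end at the state actually reached.

*Mean.* For a fixed $g$ and cell $c_0$, we have $\hat{\mathbb E}[o\,1\{c=c_0\}]=\sum_{\omega'\in c_0}g(\omega')m(\omega')$. Thus Finish contributes $G[\mathsf Pm]$. By (3) and induction, Stop$(t)$ and Step$(t)$ together contribute

$$\sum_{\omega\text{ ending in layer }t+1}\pi(\omega)F(\omega)\,G_\omega[m^{(j-1)}].$$

Summing over $t$ gives $G[F*m^{(j-1)}]$. Hence the mean is $G[m^{(j)}]$.

*Second moment.* Put $b_c=\sum_{\omega\in c}\pi(\omega)|\beta(\omega,g)|$. Whichever cell occurs under the true kernel, $b_c^2\le\sum_{c'}b_{c'}^2$. So, given Finish, Lemma 3.2(b) bounds the second moment by $9H^2LR^3=\Lambda_0$.

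For the other options, condition on everything before the recursive call and apply Minkowski's inequality. Given Stop$(t)$, this yields $9H^2\cdot SLR^3\cdot\Lambda_{j-1}$. Given Step$(t)$, averaging over the action costs one further factor $A$, because

$$\frac1A\sum_aA^2\Big(\sum_{\omega\in c}\pi(\omega)\pi(a\mid\omega)|\beta(\omega,g)|\Big)^2\le Ab_c^2.$$

All three bounds are at most $\Lambda_j$. ∎

### A.3 Proof of Lemma 4.2

Fix $\xi$, and write $\mu=\mu_\xi$, $m=m_\mu$ and $\bar m=m_{\bar\mu}$.

**Step 1: the error on one cell.** Apply the residual construction to the recorded letters appearing in a cell $c$. Let $e_c$ be a residual of largest norm, or zero if there are no letters. Put

$$\sigma_c=\min(1,\,HZ\|\chi\|\|e_c\|).$$

Set $m'=m_{\mu'}$ if $\sigma_c<1$, and $m'=0$ otherwise. In both cases $m'$ is linear in $\Phi$ on $c$, and (5) and (7) give $|m-m'|\le8\sigma_c\bar m$ on $c$. Lemma 3.2(a) implies $D=(m-m')-\mathsf P(m-m')$ on $c$. Therefore, for $\omega\in c$,

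$$|D(\omega)|\le8\sigma_cQ(\omega),\qquad Q(\omega)=\bar m(\omega)+\mathbb E_g\Big[|\beta(\omega,g)|\sum_{\omega'\in c}|g(\omega')|\bar m(\omega')\Big].\tag{8}$$

**Step 2: $k$ cells cannot all have large error.** Let $c_i=(u_i,v_i,\ell_i)$, $i\in[k]$, be the cells of nonempty segments of one trajectory that share no step, listed in time order. For $i<j$, put

$$q_{ij}=p(s_1\to u_i)\,2^{-\ell_i}\,p(v_i\to u_j)\,2^{-\ell_j}>0.$$

We claim that

$$\prod_{i=1}^k\sigma_{c_i}\le4k^3H^2Z^2\|\chi\|^2\,\delta\sum_{i<j}q_{ij}^{-1/2}.\tag{9}$$

This is immediate if some $e_{c_i}$ is zero. It is also immediate if some level equals $L$, since then some $q_{ij}\le\delta^2$.

Otherwise, let $i<j$, and let $x$ appear in $c_i$ and $x'$ in $c_j$. By the definition of levels,

$$p(x,x')\ge p(s_1\to u_i)\,p(u_i\to x)p(x\to v_i)\,p(v_i\to u_j)\,p(u_j\to x')\ge q_{ij}.$$

Lemma 3.1(b) and (6) now give

$$|\langle e_{c_i},e_{c_j}\rangle|\le4k^2\delta q_{ij}^{-1/2},\qquad|\langle e_{c_i},\mathbf 1\rangle|,\ |\langle e_{c_j},\mathbf 1\rangle|\le2kZ\delta q_{ij}^{-1/2}.$$

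For the last two bounds, we expand $\mathbf 1=\sum_z\psi(x,z)$ at a pair $x$ of the other cell.

The $k+1$ nonzero vectors $e_{c_1},\dots,e_{c_k},\mathbf 1$ lie in $\mathbb R^k$. Their normalized Gram matrix is singular, so it is not strictly diagonally dominant. Hence two of them, $f$ and $f'$, satisfy $\|f\|\|f'\|\le k|\langle f,f'\rangle|$.

If these are $e_{c_i}$ and $e_{c_j}$, then $\sigma_{c_i}\sigma_{c_j}$ is at most the right side of (9). If they are $e_{c_i}$ and $\mathbf 1$, then so is $\sigma_{c_i}$ alone, because $\|\chi\|\ge1$. The remaining factors are at most one, which proves (9).

**Step 3: comparing $Q$ with a policy.** Fix a starting state and an end layer, and let $h\ge0$ be a function of the cell. With $b_c$ as in A.2,

$$\begin{aligned}\sum_\omega\pi(\omega)Q(\omega)h(c(\omega))&=\sum_\omega\pi(\omega)\bar m(\omega)h(c(\omega))+\mathbb E_g\sum_cb_c\,h(c)\sum_{\omega'\in c}|g(\omega')|\bar m(\omega')\\ &\le\big(1+\mathbb E_g\max_cb_c\big)\max_{\pi'}\hat{\mathbb E}^{\pi'}h\ \le\ \Gamma\max_{\pi'}\hat{\mathbb E}^{\pi'}h,\end{aligned}\tag{10}$$

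where $\Gamma=2\sqrt{SLR^3}$. The first inequality holds because $|g|$ is dominated by a policy and $\bar\mu$ is a table. The second follows from Lemma 3.2(b).

**Step 4: summation.** By (3), $|F(\omega)|\le|D(\omega)|+|D(\omega^-)|m(\omega^+)$. Hence $|F^{*k}*m|(\tau)$ is bounded by a sum of at most $(2H)^k$ terms. Each term fixes $k$ disjoint time intervals and has the form

$$\prod_{i=1}^k|D(\omega_i)|\prod_{\text{other steps}}m(\text{step}),$$

where $\omega_i$ is the part of $\tau$ on the $i$th interval. Terms with an empty interval vanish. Fix one of the others.

For any function $h(c_1,\dots,c_k)\ge0$ of the cells of these segments,

$$\sum_\tau\pi(\tau)\,h\prod_iQ(\omega_i)\prod_{\text{other steps}}m(\text{step})\le\Gamma^k\max_{\pi'}\hat{\mathbb E}^{\pi'}h.\tag{11}$$

To prove (11), sum backward in time. The steps after the last interval have total weight at most one. Before that, consider the largest expected value of $h$ given the completed cells and the current state. Summing over an ordinary step is bounded by the Bellman maximum for this quantity. Summing over an interval is bounded by $\Gamma$ times that maximum, by (10), since a cell determines its end state. Each bound holds for every continuation policy, so $\pi$ may depend on the whole history.

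Now take $h=\sum_{i<j}q_{ij}^{-1/2}$. A nonempty segment in cell $(u,v,\ell)$ visits a pair $x$ with $p(u\to x)p(x\to v)\le2^{1-\ell}$. By a union bound, the cell has probability at most $2N2^{-\ell}$ under any policy started at $u$.

It follows that each value of $(c_i,c_j)$ has probability at most $4N^2q_{ij}$. There are at most $S^4L^2$ such values, so

$$\hat{\mathbb E}^{\pi'}q_{ij}^{-1/2}\le\big(\hat{\mathbb E}^{\pi'}q_{ij}^{-1}\big)^{1/2}\le2NS^2L.$$

Combining this with (8), (9) and (11),

$$\sum_\tau\pi(\tau)|F^{*k}*m|(\tau)\le(16H\Gamma)^k\cdot4k^3H^2Z^2\|\chi\|^2\delta\cdot k^2NS^2L.$$

The lemma follows from (4) and $\mathbb E\|\chi\|^2\le k$. ∎

### A.4 Proof of Theorem 4.3

Take $\mathcal I=\{[H]\}$, so that $R\le(H+1)^r$ and $M'=R+1$. Set

$$\gamma=\frac{\epsilon}{14H},\qquad L=\lceil Cr^2\iota\rceil,\qquad\delta=\frac{\gamma}{3C_1},\qquad\alpha=\frac{\gamma}{6\sqrt{\Lambda_r}}.$$

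Since $\log(1/\delta)=O(r^2\iota+r\log L)$, a large absolute constant $C$ ensures $2^{-L}\le\delta^2$.

Lemmas 4.1 and 4.2 verify the hypotheses of Lemma 3.3 with $\Lambda=\Lambda_r$. By (2), with probability at least $1-\eta$ the suboptimality is at most $14H\gamma=\epsilon$.

Apart from a common factor $(HLR)^{O(r)}/\gamma^2$, the numbers of episodes are:

- $S^{r+3}A^{r+2}$ for the transitions;
- $S^{r+9}A^4Z^4$ for the second moments;
- $(SA)^{r+1}Z$ for the tests.

Their sum gives the stated bound. ∎

## Appendix B: Proofs for Additional Results in Section 4

### B.1 Proof of Theorem 4.4

Let $\mathcal I=\{I\subseteq[H]:|I|\le2M-1\}$. We use the following form of the moment bound of [1, 8]: if $\theta$ and $\theta'$ each have at most $M$ contexts, then

$$d(\theta,\theta')\le(2H)^{2M}d_{\mathcal I}(\theta,\theta').\tag{12}$$

For completeness, list their tables as $\mu_1,\dots,\mu_{2M}$, and let $\mu$ be any one of them. Starting at $s=1$, apply

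$$\prod_{t\ge s}\mu(y_t)=\prod_{t\ge s}\mu_i(y_t)+\sum_{t\ge s}\Big(\prod_{s\le l<t}\mu_i(y_l)\Big)(\mu-\mu_i)(y_t)\prod_{l>t}\mu(y_l)$$

to the trailing product for $i=1,\dots,2M$ in turn. Terms with $2M$ differences vanish, since $\mu$ equals some $\mu_i$.

Expanding the remaining differences leaves at most $(2H)^{2M}$ terms of the form $\pm\prod_{t\in I}\mu(y_t)\prod_{t\notin I}\mu_{i(t)}(y_t)$. Here $I\in\mathcal I$, and the signs and indices do not depend on $\mu$.

Take a test $|G|\le\pi$, and sum out the rewards outside $I$ with weights $\mu_{i(t)}$. The result is a test recording $I$, because it is dominated by the policy that feeds $\pi$ simulated rewards at those times. This proves (12).

Now repeat A.4 with $M'=M$, $\gamma=\epsilon/(14H(2H)^{2M})$ and $R=\binom{2M-1+r}{r}\le2^{3M}$. Equations (2) and (12) give suboptimality at most $\epsilon$. The episode count follows from $|\mathcal I|\le(H+1)^{2M}$. ∎

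### B.2 Proof of Theorem 4.5

We show that each $m_{\mu_\xi}$ is close to a known linear space of functions on complete trajectories.

**Exceptional steps.** In this proof, the level of a trajectory $\tau$ is the least $\ell\in[L]$ with $\min_{s<t}p(x_s,x_t)>2^{-\ell}$, or $L$ if there is none. By a union bound, level $\ell$ has probability at most $N^22^{-\ell}$ under $\hat T$ and any policy.

Put $\kappa_\ell=2^{\ell/2}\delta$. Call a pair $x$ *$\ell$-exceptional* if $|\Delta((x,z),(x,z'))|>2k\kappa_\ell$ for some $z,z'$. Let $U(\tau)$ be the set of times at which $\tau$ has a pair that is exceptional for its level.

If $\tau$ has level $\ell<L$, then $|\Delta|\le\kappa_\ell$ between letters at different pairs of $\tau$. Thus $2k+1$ exceptional times would give a strictly diagonally dominant submatrix of $\Delta$ of order $2k+1$. Since $\operatorname{rank}\Delta\le2k$, we conclude that $|U(\tau)|\le2k$.

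**Approximation.** Fix $\xi$, write $\mu=\mu_\xi$, and put $\sigma_\ell^2=8k^3H^2Z^2\|\chi\|^2\kappa_\ell$. On levels with $\sigma_\ell>1$, which include $L$, set $\tilde m=0$.

On the other levels, let $U=U(\tau)$ and $J=[H]\setminus U$. Apply A.1 to $\{y_t:t\in J\}$, choosing the spanner $B_J(\tau)$ by a fixed rule. All entries of $\Delta$ on these letters are at most $2k\kappa_\ell$ in absolute value, including the diagonal ones. So (6) gives $\|e(y_t)\|^2\le8k^3\kappa_\ell$, and (5) gives $|\mu-\mu'|\le\sigma_\ell/(HZ)$ on these letters. Define

$$\tilde m(\tau)=\hat T(\tau)\prod_{t\in U}\mu(y_t)\Big[\prod_{t\in J}\mu'(y_t)+\sum_{t\in J}(\mu-\mu')(y_t)\prod_{l\in J\setminus\{t\}}\mu'(y_l)\Big].$$

By (7) with $j=2$, we have $|m_\mu-\tilde m|\le8\sigma_\ell^2m_{\bar\mu}$ on every level. Also $\hat{\mathbb E}\,2^{\ell/2}\le N\sqrt L$ by Cauchy–Schwarz. Therefore

$$\mathbb E_\xi\max_\pi\sum_\tau\pi(\tau)|m_\mu-\tilde m|(\tau)\le C_2\delta,\qquad C_2=64k^4H^2Z^2N\sqrt L.\tag{13}$$

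**The linear space.** On level $\ell<L$, inclusion–exclusion gives

$$1\{U(\tau)=U\}=\sum_{U'\supseteq U,\ |U'|\le2k}(-1)^{|U'\setminus U|}\prod_{t\in U'}1\{x_t\text{ is $\ell$-exceptional}\}.$$

Multiply a summand by $\prod_{t\in U}\mu(y_t)$ and by at most one more factor $\mu(y_t)$. The result depends on at most $2k+1$ letters. Moreover, $\zeta$ depends only on the spanner and on $\xi$. Hence $\tilde m$ is a linear combination of the coefficients, in $\zeta$, of the functions

$$\hat T(\tau)\,1\{\tau\text{ has level }\ell,\ B_J(\tau)=B,\ \tau\text{ contains }W\}\prod_{t\in J'}\langle\phi(y_t),\zeta\rangle.$$

Here $J$ omits at most $2k$ times, and $J'$ is $J$ with at most one time removed. The sets $B$ and $W$ contain at most $k$ and $2k+1$ letters respectively. These coefficients are known to the learner, and there are $R'\le L(NZ)^{O(r)}$ of them.

**Estimation.** Apply Lemma 3.2 to these features with a single cell. Run $g\sim\rho_{s_1,H+1}$, obtain its output $o$, and put $X_G=o\sum_\tau G(\tau)\beta(\tau,g)$. Then $\mathbb EX_G^2\le R'^3$, and $\hat{\mathbb E}X_G=G[\mathsf Pm_\mu]$ under table $\mu$.

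Since $\mathsf P\tilde m=\tilde m$, Lemma 3.2(b) and (13) bound the bias by $(1+R'^{3/2})C_2\delta$. Take $\gamma$ and $L$ as in A.4, and choose $\delta$ to make this bound $\gamma/3$. Then $2^{-L}\le\delta^2$ as before. Lemmas 3.1 and 3.3, together with (2), finish the proof. ∎

## Appendix C: Proofs for Exploration and Model Selection

### C.1 Proof of Lemma 3.1

The frequency $\bar q$ of an event of probability $q$ in $n$ independent trials satisfies

$$|\sqrt{\bar q}-\sqrt q|\le\sqrt{\iota/n}\tag{14}$$

except with probability $2e^{-\iota}$. This follows from the Chernoff bound and $\mathrm{KL}(q'\|q)\ge(\sqrt{q'}-\sqrt q)^2$. Below we use (14) or Hoeffding's inequality at most $2N^2Z^2$ times, so the total failure probability is at most $\eta/2$.

**(a)** Let $n_0=\lceil10H^2S^2A\iota/\alpha^2\rceil$, and process the layers in order. For each pair $x$, run a policy attaining $p(s_1\to x)$ for $n_0$ episodes. This policy depends only on earlier layers of $\hat T$. Let $n(x)$ be the number of visits to $x$, and let $\bar T(\cdot\mid x)$ be the empirical next-state distribution. Set

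$$\sqrt{\hat T(s'\mid x)}=\Big(\sqrt{\bar T(s'\mid x)}-\sqrt{\iota/n(x)}\Big)_+,$$

with $\hat T(\cdot\mid x)=0$ if $n(x)=0$. By (14), $\hat T\le T$ and

$$h(x):=\sum_{s'}\Big(\sqrt{T(s'\mid x)}-\sqrt{\hat T(s'\mid x)}\Big)^2\le\min(1,\,4S\iota/n(x)).$$

The true visiting probability is at least $p(s_1\to x)$. So (14) also gives $p(s_1\to x)\le2(n(x)+\iota)/n_0$, and hence $p(s_1\to x)h(x)\le10S\iota/n_0$.

Replace $T$ by $\hat T$ one layer at a time, starting from the first. The replacement at layer $t$ changes $\sqrt P$ by a vector of squared norm at most

$$\sum_{x\text{ in layer }t}p(s_1\to x)h(x)\le10S^2A\iota/n_0\le\alpha^2/H^2.$$

The triangle inequality proves (a).

**(b)** Let $n_1=\lceil16\iota/\delta^2\rceil$. For each $x,x'$ in increasing layers, run a reward-ignoring policy attaining $p(x,x')$ for $n_1$ episodes. Suppose $n$ of them visit both pairs. This selection is independent of the contexts and rewards.

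By Hoeffding's inequality, the joint reward frequencies $\bar M(y,y')$ estimate $\langle\psi(y),\psi(y')\rangle$ within $\min(1,\sqrt{\iota/n})$. We set them to zero if $n=0$. As in (a), $p(x,x')\le2(n+\iota)/n_1$. Therefore

$$\sqrt{p(x,x')}\,\big|\bar M(y,y')-\langle\psi(y),\psi(y')\rangle\big|\le\delta/2.$$

Choose any $\phi$ that satisfies these inequalities in place of $\psi$. One exists, namely $\psi$. The triangle inequality proves (b). ∎

### C.2 Proof of Lemma 3.2

Let $V_c=\operatorname{span}\{\Phi(\omega):\omega\in c\}$ and $\Phi_c(g)=\sum_{\omega\in c}g(\omega)\Phi(\omega)$. For a distribution $\rho$ on $\{0,\pm1\}$-valued tests, let $\Sigma_c=\mathbb E_\rho\Phi_c(g)\Phi_c(g)^\top$, viewed as an operator on $V_c$.

Choose $\rho$ to maximize $\sum_c\log\det\Sigma_c$. The indicator of a single segment is a test, so every $\Sigma_c$ is invertible at the maximum. Differentiating toward a point mass at $g$ gives

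$$\sum_c\|\Sigma_c^{-1/2}\Phi_c(g)\|^2\le\sum_c\dim V_c\le nR.\tag{15}$$

By convexity, (15) holds for every test.

For $\omega\in c$, put $\beta(\omega,g)=\Phi(\omega)^\top\Sigma_c^{-1}\Phi_c(g)$. Then $\mathbb E_g[\beta(\omega,g)\Phi_c(g)]=\Phi(\omega)$, which proves (a).

Let $f_\omega=\Sigma_c^{-1/2}\Phi(\omega)$, so that $\mathbb E_g\beta(\omega,g)^2=\|f_\omega\|^2$. By the Minkowski and Cauchy–Schwarz inequalities, the left side of (b) is at most

$$\sum_c\Big(\sum_{\omega\in c}\pi(\omega)\|f_\omega\|\Big)^2\le R\sum_{i=1}^R\sum_c\Big(\sum_{\omega\in c}\pi(\omega)|f_{\omega,i}|\Big)^2.$$

For each $i$, apply (15) to $g(\omega)=\pi(\omega)\operatorname{sign}(f_{\omega,i})$. This bounds the sum over $c$ by $nR$, and (b) follows. ∎

### C.3 Proof of Lemma 3.3

**A finite set of candidates.** Each trajectory weight is a homogeneous polynomial of degree $H$ in $\chi(\xi)$. Hence the vectors of trajectory weights span a space of dimension at most $\binom{H+r}{r}$. By Carathéodory's theorem, some model with $M'$ contexts is at $d$-distance zero from $\theta^*$. When $M'=M$, this is immediate.

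Changing all weights and table entries of such a model by at most $\epsilon_0$ moves it by at most $(M'+HZ)\epsilon_0$ in $d$. These models therefore have a $\gamma$-net $\Theta$ with

$$\log|\Theta|=O\big(M'NZ\log(M'HZ/\gamma)\big).$$

For every two members of $\Theta$, choose a test attaining their $d_{\mathcal I}$-distance. Call the resulting collection $\mathcal G$.

**Estimating the tests.** Condition on the context and on the internal randomness of the exploration policy. Lemma 3.1(a) gives

$$\Big|\sum_\tau X_G(P-\hat P)\Big|\le2\sum_\tau|X_G|\sqrt P\,\big(\sqrt P-\sqrt{\hat P}\big)\le2\alpha\Big(\sum_\tau X_G^2P\Big)^{1/2}.$$

Averaging yields $|\mathbb EX_G-\hat{\mathbb E}X_G|\le2\alpha\sqrt\Lambda=\gamma/3$.

Run each exploration policy $O(\Lambda\gamma^{-2}\log(2|\mathcal G|/\eta))$ times, using the same episodes for all its tests. With probability at least $1-\eta/2$, the median-of-means estimates $\hat G$ are all within $\gamma/3$ of $\mathbb EX_G$. They are then within $\gamma$ of $G[\theta^*]$.

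**Selection.** Choose $\hat\theta\in\Theta$ with $|G[\hat\theta]-\hat G|\le2\gamma$ for all $G\in\mathcal G$. Since $d_{\mathcal I}\le d$, the net point $\theta_0$ nearest to $\theta^*$ qualifies. The test chosen for $(\hat\theta,\theta_0)$ shows that $d_{\mathcal I}(\hat\theta,\theta_0)\le4\gamma$. Hence $d_{\mathcal I}(\hat\theta,\theta^*)\le5\gamma$. ∎

## Appendix D: Proofs for the Lower Bound

### D.1 Proof of Theorem 5.1

Let $n=\lfloor S/(3r)\rfloor\ge2$. There is a tree with at most $A$ children per node, $n$ leaves at depth $\lceil\log_An\rceil$, and fewer than $3n$ nodes. Place $r$ such trees in series, with actions selecting children. Every action at a leaf leads to the next root, or to an absorbing state after the last tree. An episode thus selects one of $W=(nA)^r\ge16$ tuples of leaf–action pairs.

In the null instance, all rewards are independent uniform signs. For a tuple $\mathbf x=(x_1,\dots,x_r)$, define an alternative in which $x_j$ instead pays $\xi_j$. The context $\xi\in\{\pm1\}^r$ has probability $2^{-r}(1+4\epsilon\prod_j\xi_j)$. This instance has dimension $r$.

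Any $r-1$ coordinates of $\xi$ are independent and uniform. So, given the past, the alternative differs from the null only in the reward at $x_r$ after $x_1,\dots,x_{r-1}$ have all been played. That reward has conditional mean $4\epsilon\prod_{j<r}\xi_j$.

Playing $x_1,\dots,x_{r-1}$, and then $x_r$ exactly when this mean is positive, earns $2\epsilon$. Any policy earns at most $4\epsilon$ times its null probability of selecting $\mathbf x$. An $\epsilon$-optimal policy must therefore select $\mathbf x$ with null probability at least $1/4$. In particular, each policy is $\epsilon$-optimal for at most four tuples.

By the chain rule, the KL divergence from the null to alternative $\mathbf x$ is $-\frac12\log(1-16\epsilon^2)\le16\epsilon^2$ times the expected number of selections of $\mathbf x$ under the null. These expectations sum to $K$. Averaging Pinsker's inequality over tuples gives

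$$\frac34\le\frac4W+\sqrt{\frac{8\epsilon^2K}{W}}.$$

Thus $K\ge W/(32\epsilon^2)$, and the claim follows from $n\ge S/(6r)$. ∎

### D.2 Proof of Theorem 5.2

The context $\xi$ is uniform on $\{1/b,2/b,\dots,1\}^{r-1}$. Let $f$ be an unknown sign function on this grid. There is one active state, where episodes begin, and one absorbing state with reward zero.

For $j<r$, action $j$ stays in the active state. It pays a uniform sign with probability $\xi_j$, and zero otherwise. The other two actions are guesses $a\in\{\pm1\}$. A guess pays a sign of mean $4\epsilon af(\xi)$ and moves to the absorbing state. The tables are affine in $(\xi,f(\xi))$, so the dimension is at most $r$.

Play each action $j<r$ exactly $\lfloor H/r\rfloor$ times, and round the frequencies of nonzero rewards to the grid. By Hoeffding's inequality, this identifies $\xi$ with probability at least $7/8$. Guessing accordingly earns at least $3\epsilon$. Every policy earns at least $-4\epsilon$, so the learner's output has expected value at least $\frac34\cdot2\epsilon-\frac14\cdot4\epsilon=\epsilon/2$.

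The value of a policy $\pi$ is $4\epsilon\,\mathbb E_\xi[f(\xi)a_\pi(\xi)]$. Here $a_\pi(\xi)\in[-1,1]$ is its expected guess in context $\xi$, counting no guess as zero. For fixed $\pi$, this does not depend on $f$.

Flipping $f$ at one grid point affects at most one reward in each episode having that context. It changes the law of the training data by KL divergence at most

$$Kb^{1-r}\cdot4\epsilon\log\frac{1+4\epsilon}{1-4\epsilon}\le64\epsilon^2Kb^{1-r},$$

even if the contexts are revealed. For uniformly random $f$, Pinsker's inequality therefore bounds the expected value of the output by $4\epsilon\sqrt{32\epsilon^2Kb^{1-r}}$. Comparing this with $\epsilon/2$ gives $K\ge b^{r-1}/(2048\epsilon^2)$. ∎
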